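\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\VK}{V^{\rm K}}
\newcommand{\piK}{\pi^{\rm K}}
\newcommand{\kld}[2]{D_{KL}\big(#1\,\|\,#2\big)}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{Making Sense of K-learning and Thompson Sampling:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian agent has a posterior probability that each of its actions is
optimal. Thompson sampling draws from this distribution, while K-learning
approximates it by a Boltzmann policy. O'Donoghue, Osband and Ionescu bounded
the Kullback--Leibler divergence between the two by the optimism of the
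K-learning value function. Their proof imports a bound on the cumulant
generating function of the optimal Q-values, which in turn needs a concentration
theorem for Dirichlet distributions. We give a one-page proof of the whole
result, with the same constants. The Dirichlet estimate takes one application of
Jensen's inequality. The rest is a backward induction in which a single
inequality gives both the inductive step and the theorem.
\end{abstract}

\section{Introduction}

An agent that learns by trial and error should keep trying the actions that
might be best. Thompson sampling takes this literally, and plays each action with
its posterior probability of being optimal \citep{thompson}. K-learning instead
adds an uncertainty bonus to the rewards, solves a soft Bellman equation, and
follows the resulting Boltzmann policy \citep{klearning}. The main theorem of
\citet{making} connects the two: the Kullback--Leibler (KL) divergence between
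their action distributions is at most the inverse temperature times the amount
by which K-learning overestimates the expected optimal value.

The original argument has three levels. At the top, \citet{making} build an
approximate joint posterior over values and optimal actions by exponential
tilting, expand a KL divergence by the chain rule, and bound an information term
by an entropy. Beneath this, the K-values must dominate the cumulant generating
function of the optimal Q-values, which \citet{klearning} obtains from a Bellman
inequality and a monotonicity argument. At the bottom, linear functions of a
Dirichlet vector must be sub-Gaussian. The tool for this in the K-learning
literature is the Gaussian--Dirichlet dominance of \citet{dominance}, proved by
reducing to beta distributions and counting crossings of densities in three
parameter regions.

Other work offers substitutes for two of these levels. The shortest earlier
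route we can assemble replaces the top level by Lemma~1 of \citet{vbos}, which
bounds a conditional expectation by a cumulant generating function; one applies
it to each action and averages. That lemma is related to the selection-bias
bounds of \citet{russozou} and \citet{jiao}, and \citet{vapor} use the same
approach to prove an analogous theorem for occupancy measures. The two lower
levels are still needed. For the bottom one there are proofs by martingales or
moment comparisons in the beta case \citep{elder}, by a differential equation for
the moment generating function \citep{marchal}, and by superadditivity and large
deviations \citep{perrault}.

These Dirichlet results give more than K-learning needs. In this paper we measure
values \emph{downward} from their upper bound. The required estimate then
concerns the lower tail of a nonnegative variable, and Jensen's inequality gives
it with exactly the constant in the K-learning bonus. We also merge the two upper
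levels, so that the KL bound comes from the line that closes the induction.
Apart from Jensen's inequality, the only tool is the textbook construction of a
Dirichlet vector from gamma variables.

Section~\ref{sec:rl} sets out the model. Section~\ref{sec:approx} describes the
algorithms, states the theorem, and discusses the ideas of the proof and the role
of the hypotheses. The complete proof is in the appendix.

\section{Reinforcement learning}
\label{sec:rl}

The environment is a Markov decision process with $S$ states, $A$ actions and
horizon $H$. At timestep $h\in\{0,\dots,H-1\}$, action $a$ in state $s$ has mean
reward $\mu_h(s,a)$ and a vector $P_h(s,a)$ of transition probabilities. The
optimal values satisfy $V^\star_H=0$ and
\[
Q^\star_h(s,a)=\mu_h(s,a)+P_h(s,a)\cdot V^\star_{h+1},
\qquad V^\star_h(s)=\max_a Q^\star_h(s,a).
\]
Fix an episode $\ell$ and the history before it. Throughout, $\Prob$ and $\Exp$
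refer to the posterior given this history, and a bar denotes a posterior mean.
Let $n_h(s,a)$ be the number of past visits to $(s,a)$ at timestep $h$, or $1$ if
there were none.

\citet{making} do not list hypotheses for their theorem. They inherit them from
\citet{klearning}, whose model has independent parameters at different
timesteps. We state these hypotheses as properties of the posterior, and return
to them in Section~\ref{sec:scope}.

\begin{assumption}
\label{ass}
There is a constant $\nu$ such that, for all $h<H$, $s$ and $a$, with
$\mu=\mu_h(s,a)$, $P=P_h(s,a)$ and $n=n_h(s,a)$:
\begin{enumerate}
\item[(a)] $\mu$, $P$, and the collection of all parameters at timesteps after
$h$ are independent;
\item[(b)] $\mu\in[0,1]$, and
$\Exp e^{\beta\mu}\le\exp\big(\beta\bar\mu+\nu^2\beta^2/(2n)\big)$ for $\beta>0$;
\item[(c)] $P$ is Dirichlet, with parameters that sum to at least $n$.
\end{enumerate}
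\end{assumption}

\section{Approximating the probability of optimality}
\label{sec:approx}

\subsection{Thompson sampling and K-learning}

Let $a^\star_h(s)$ maximize $Q^\star_h(s,\cdot)$, with ties broken by any
measurable rule. Write $\Opt_h(s,a)$ for the event $a^\star_h(s)=a$, and
$\Prob(\Opt_h(s))$ for the law of $a^\star_h(s)$. This law is the Thompson
sampling policy at $(s,h)$, averaged over the sampled environment.

K-learning is given in Table~\ref{tab}. It uses an inverse temperature
$\beta=\beta_\ell$ proportional to $\sqrt\ell$, although any $\beta>0$ determined
by the history will do here. The bonus coefficients may be any numbers with
\begin{equation}
\label{eq:sigma}
\sigma_h^2\ge\nu^2+(H-h-1)^2 .
\end{equation}
Equality gives the bonus of \citet{klearning}, and a common value $\sigma$ gives
the form in \citet[Table~3]{making}.

\begin{table}[ht]
\centering
\caption{K-learning, with terminal value $\VK_H=0$.}
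\label{tab}
\medskip
\renewcommand{\arraystretch}{2}
\begin{tabular}{c|c}
Bellman equation &
$\displaystyle K_h(s,a)=\bar\mu_h(s,a)+\frac{\sigma_h^2\beta}{2n_h(s,a)}
+\bar P_h(s,a)\cdot\VK_{h+1}$\\
& $\VK_h(s)=\beta^{-1}\log\sum_a\exp\beta K_h(s,a)$\\
Policy & $\piK_h(s,a)=\exp\beta\big(K_h(s,a)-\VK_h(s)\big)$
\end{tabular}
\end{table}

\subsection{The connection between the two policies}

The following is Theorem~1 of \citet{making}.\footnote{No action is taken at
$h=H$, and we read the divergence there as zero. One may instead set $K_H=0$, so
that $\VK_H=\beta^{-1}\log A$ and $\piK_H$ is uniform. This raises all earlier
values by $\beta^{-1}\log A$ and leaves their policies unchanged, so the bound
persists for $h<H$. At $h=H$ it then says that entropy is nonnegative.}

\begin{theorem}
\label{thm}
Under Assumption~\ref{ass}, for every $\beta>0$, state $s$ and $h=0,\dots,H$,
\begin{equation}
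\label{eq:main}
\VK_h(s)\ge\Exp V^\star_h(s)+\beta^{-1}\kld{\Prob(\Opt_h(s))}{\piK_h(s)}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Suppressing $s$ and $h$, it shows that
every fixed distribution $q$ over actions satisfies
\[
\Exp\left[\frac{q(a^\star)}{\piK(a^\star)}\,e^{\beta(V^\star-\VK)}\right]\le1 .
\]
When $q$ is the K-learning policy the ratio cancels, and what remains is the
induction hypothesis for the preceding timestep. When $q$ is the Thompson sampling
distribution, Jensen's inequality gives \eqref{eq:main}.

Several of the ingredients are borrowed. Propagating exponential moments backward
in time is the idea of \citet{klearning}. Bounding a selected term by a sum is
the usual proof of a maximal inequality, and our last step is a variant of the
argument of \citet{vbos}. The statement of our Dirichlet lemma is known, with a
better constant \citep{marchal}. The gamma construction appears in the reduction
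of \citet{dominance} and in the tail bounds reviewed by \citet{perrault}, and the
fact that nonnegative variables have sub-Gaussian lower tails is familiar from
\citet{maurer}. Our contribution is the short derivation obtained by combining
them.

\subsection{Why these hypotheses?}
\label{sec:scope}

With independent priors, (a) holds because the likelihood factorizes. With
Dirichlet priors, (c) holds because each visit adds one to the sum of the
parameters.\footnote{The exception is an unvisited pair with prior mass below
one. There $n=1$, and (c) can be dropped. We use it only through the bound of
Lemma~\ref{lem} with $m=n$, and for $m=1$ that bound holds for any random
probability vector: $X=\beta(D-P\cdot v)\in[0,\beta D]$ satisfies
$\Exp e^{-X}\le1-\Exp X+\Exp X^2/2\le\exp(-\Exp X+\beta^2D^2/2)$.}
Condition (b) holds with $\nu=1$ for Bernoulli rewards with beta priors, by
Lemma~\ref{lem}. In a bandit with $\sigma=\nu$, the inequality in (b) is exactly
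the bound $\beta K\ge\log\Exp e^{\beta Q^\star}$ that the original proof imports.
\citet{klearning} phrases the reward hypothesis in terms of sub-Gaussian
\emph{noise}. A small example shows why it must be read as a condition on the
posterior.

\begin{problem}[Inconclusive data]
Let $S=H=1$ and $A=2$. The two mean rewards are independent and uniform on
$\{0,1\}$, and the noise is standard Gaussian. Each action has been tried $n$
times, with average reward $1/2$.
\end{problem}

Here the posterior equals the prior, so $\Exp V^\star=3/4$. However,
$\VK=1/2+\sigma^2\beta/(2n)+\beta^{-1}\log2$, which tends to $1/2$ for any fixed
$\sigma$ when $\beta$ is of order $\sqrt n$. So \eqref{eq:main} fails for large
$n$, and by continuity it fails on a set of histories of positive probability.
A condition on the noise cannot replace (b) in any proof.

Finally, we use Assumption~\ref{ass} only to reach \eqref{eq:Z} below, which is
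the bound $\beta K\ge\log\Exp e^{\beta Q^\star}$ itself. In any other model where
that bound is available, the remaining lines apply unchanged. We therefore cover
every case that the original proof covers, including bandits with exact cumulant
generating functions.

\section{Conclusion}

The bound relating K-learning to Thompson sampling can be proved from the Bellman
equations in a page, without tilted posteriors, information identities or
stochastic dominance. The bonus pays for the exponential moments of one reward
and one transition. After that, optimism and closeness to Thompson sampling are
the same inequality, evaluated at the two policies.

\newpage
\appendix
\section{Appendix}

\subsection{The Dirichlet estimate}

\begin{lemma}
\label{lem}
Let $P$ be a Dirichlet vector with mean $\bar P$ and parameters summing to $m$.
For fixed $v\in[0,D]^S$ and $\beta>0$,
\[
\Exp e^{\beta P\cdot v}\le\exp\Big(\beta\bar P\cdot v+\frac{\beta^2D^2}{2m}\Big).
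\]
\end{lemma}

\begin{proof}
Realize $P$ as $G/T$, where the $G_i\sim{\rm Gamma}(m\bar P_i,1)$ are independent
and $T=\sum_iG_i$. The sum $T$ has mean $m$ and is independent of
$P$,\footnote{Discard any coordinates with $\alpha_i=m\bar P_i=0$. The
substitution $g=tp$, with $p$ in the simplex, turns
$\prod_ig_i^{\alpha_i-1}e^{-g_i}\,dg$ into the product
$(t^{m-1}e^{-t}\,dt)(\prod_ip_i^{\alpha_i-1}\,dp)$. This gives both the law of
$G/T$ and the independence.} so $\Exp[G\mid P]=mP$. Put
$u_i=\beta(D-v_i)/m\in[0,\beta D/m]$. By Jensen's inequality given $P$, and since
$\log(1+x)\ge x-x^2/2$ for $x\ge0$,
\[
\Exp e^{-mP\cdot u}\le\Exp e^{-G\cdot u}=\prod_i(1+u_i)^{-m\bar P_i}
\le\exp\Big(-m\bar P\cdot u+\frac{\beta^2D^2}{2m}\Big).
\]
Multiply by $e^{\beta D}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
\label{app:proof}

\begin{theorem*}
Under Assumption~\ref{ass}, for every $\beta>0$, state $s$ and $h=0,\dots,H$,
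\[
\VK_h(s)\ge\Exp V^\star_h(s)+\beta^{-1}\kld{\Prob(\Opt_h(s))}{\piK_h(s)}.
\]
\end{theorem*}

\begin{proof}
Let $\Delta_h=\beta(V^\star_h-\VK_h)$. We prove the theorem by backward
induction, together with the claim that $\Exp e^{\Delta_h(s)}\le1$ for all $s$.
Both hold at $h=H$, where $\Delta_H=0$.

Fix $h<H$ and $s$, and let $Z_a=\exp\beta\big(Q^\star_h(s,a)-K_h(s,a)\big)$. For a
given $a$, use the abbreviations $\mu,P,n$ of Assumption~\ref{ass}. By (a), the
variables $\mu$, $P$ and $V^\star_{h+1}$ are independent, and by (b) the entries
of $V^\star_{h+1}$ lie in $[0,H-h-1]$. Apply (b) to $\mu$, and Lemma~\ref{lem}
with $m\ge n$ to $P$. By \eqref{eq:sigma} and the definition of $K_h$,
\[
\Exp\big[e^{\beta Q^\star_h(s,a)}\mid V^\star_{h+1}\big]
\le\exp\Big(\beta\bar\mu+\frac{\sigma_h^2\beta^2}{2n}
+\beta\bar P\cdot V^\star_{h+1}\Big)
=e^{\beta K_h(s,a)}\,e^{\bar P\cdot\Delta_{h+1}}.
\]
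Convexity of the exponential and the induction hypothesis now give
\begin{equation}
\label{eq:Z}
\Exp Z_a\le\Exp e^{\bar P\cdot\Delta_{h+1}}
\le\sum_{s'}\bar P_{s'}\,\Exp e^{\Delta_{h+1}(s')}\le1 .
\end{equation}

Write $a^\star=a^\star_h(s)$ and $\pi=\piK_h(s,\cdot)$. Since
$V^\star_h(s)=Q^\star_h(s,a^\star)$, the definition of the policy gives
$e^{\Delta_h(s)}=\pi(a^\star)Z_{a^\star}$. Hence, for any fixed distribution $q$
over actions,
\begin{equation}
\label{eq:key}
\Exp\left[\frac{q(a^\star)}{\pi(a^\star)}\,e^{\Delta_h(s)}\right]
=\Exp\big[q(a^\star)Z_{a^\star}\big]\le\sum_aq(a)\,\Exp Z_a\le1 .
\end{equation}
Taking $q=\pi$ gives $\Exp e^{\Delta_h(s)}\le1$. Taking $q=\Prob(\Opt_h(s))$, the
law of $a^\star$, and applying Jensen's inequality to the logarithm gives
\[
0\ge\Exp\log\frac{q(a^\star)}{\pi(a^\star)}+\Exp\Delta_h(s)
=\kld{\Prob(\Opt_h(s))}{\piK_h(s)}
+\beta\big(\Exp V^\star_h(s)-\VK_h(s)\big).\qedhere
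\]
\end{proof}

\end{document}
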